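# Team Orienteering Without Diminishing Returns: Convoy Algorithms and the Optimal Ratio Given an Exact Single-Vehicle Solver

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the generalized team orienteering problem (GTOP), $K$ identical vehicles with a common cost budget serve nodes of a metric network, and the profit of a node depends on how many vehicles serve it. Known guarantees require diminishing returns. We study nondecreasing profits whose returns need only diminish after the $R$th vehicle. Thus $R=1$ is the submodular case, and $R=K$ allows every nondecreasing profit. Let $\gamma_R(\alpha)$ be the root of $-\ln(1-\gamma)+(H_R-1)\gamma=\alpha$, where $H_R$ is the $R$th harmonic number. From any $\alpha$-approximation algorithm for one vehicle, we obtain the ratio $(1-\epsilon)\gamma_R(\alpha)$ when $K\ge 1024R/(\alpha\epsilon^3)$, and the ratio $\alpha/(3H_R)$ for every $K$. We then prove that, for every fixed $R$ and $\epsilon>0$, the ratio $\gamma_R(1)+\epsilon$ is NP-hard to achieve, even on instances whose single-vehicle problem is exactly solvable in polynomial time. Hence $\gamma_R(1)$ is the approximation threshold for large fleets given an exact single-vehicle solver. It is about $0.522$ for $R=2$, about $0.460$ for $R=3$, and asymptotic to $1/\ln R$. In general metrics, our bounds for large fleets differ by a factor of at most $2+\epsilon$. For unrestricted nondecreasing profits, no constant ratio is possible unless P = NP.

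**Index Terms—** Team orienteering, cooperative service, non-submodular profits, approximation algorithms, hardness of approximation.

## I. Introduction

Xu *et al.* [1] introduced the *generalized team orienteering problem (GTOP)* to schedule fleets of Unmanned Aerial Vehicles (UAVs) and mobile chargers. Its distinguishing feature is that several vehicles may serve one node, and the node's profit is a function of their number. They assumed that this function is submodular. Both of their applications have natural versions in which it is not.

Consider first UAVs that monitor a disaster zone. A second photograph of a building may add little. However, if each UAV takes one bearing on a distress signal, the signal is located only after two or three UAVs have measured it. Consider next mobile chargers. If a depleted device restarts only after several deliveries of energy, the first delivery alone is worthless. In both cases, returns increase before they diminish.

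The algorithm in [1] repeatedly routes one vehicle so as to maximize its marginal profit. It turns an $\alpha$-approximation for one vehicle into a $(1-e^{-\alpha})$-approximation for the fleet. Without submodularity it has no guarantee: if every node needs two vehicles, all marginal profits are initially zero.

We ask how well a fleet can be scheduled when nodes require cooperation. We say that a profit function has *order $R$* if each vehicle after the $R$th adds no more than any vehicle before it. Let $H_R=\sum_{r=1}^R 1/r$. For $0<\alpha\le1$, let $\gamma_R(\alpha)$ be the unique $\gamma\in(0,1)$ with

$$-\ln(1-\gamma)+(H_R-1)\,\gamma=\alpha. \tag{1}$$

Then $\gamma_1(\alpha)=1-e^{-\alpha}$ is the ratio in [1]. Some rounded values follow.

| $R$ | 1 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\gamma_R(1)$ | 0.632 | 0.522 | 0.460 | 0.392 | 0.319 | 0.189 |
| $\gamma_R(1/2)$ | 0.393 | 0.297 | 0.252 | 0.208 | 0.165 | 0.095 |

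To our knowledge, no approximation ratio was known for any order $R\ge2$. Our contributions are as follows.

1. Given an $\alpha$-approximation for one vehicle, we achieve $(1-\epsilon)\gamma_R(\alpha)$ whenever $K\ge1024R/(\alpha\epsilon^3)$ (Theorem 1). The vehicles travel in *convoys*, whose sizes follow one distribution that does not depend on the network.
2. We achieve $\alpha/(3H_R)$ for every $K$ (Theorem 2). This gives the ratio $1/(7H_K)$ for arbitrary nondecreasing profits in arbitrary metrics.
3. For every fixed $R$ and $\epsilon>0$, we prove that $\gamma_R(1)+\epsilon$ is NP-hard to achieve (Theorem 3). This holds with one depot, no service costs, and a bounded number of nodes per feasible tour, so that $\alpha=1$ is available. Theorem 1 is therefore optimal at $\alpha=1$ for every $R$.
4. We rule out every constant ratio, unless P = NP, even when all nodes have the same profit function up to scaling (Theorem 4).

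We do not claim that $\gamma_R(\alpha)$ is optimal when $\alpha<1$, and we do not improve the ratio for submodular profits.

Section II reviews related work, and Section III defines the problem. Sections IV and V present the two algorithms. Section VI proves the hardness results, and Section VII concludes.

## II. Related Work

For one vehicle, Blum *et al.* [2] and Bansal *et al.* [3] gave constant ratios. Chekuri *et al.* [4] obtained $1/(2+\epsilon)$, and Paul *et al.* [5] obtained $1/2$ for closed tours. A recent manuscript [6] announces a further improvement. Our algorithms use the single-vehicle algorithm as a black box, so any such improvement carries over.

For several vehicles, the ratio $1-e^{-\alpha}$ in [1] extends the analysis of approximate greedy coverage [7]. Jiang and Samaranayake [8] studied a budgeted multi-visit variant. Nodes that require several vehicles appear in the cooperative orienteering problem with time windows [9], for which we know of no approximation guarantee.

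For explicitly listed sets, Feige [10] proved that $1-1/e$ is the threshold for maximum coverage. Dudycz *et al.* [11] and Barman *et al.* [12] found the thresholds for classes of concave profits, using Poisson bounds and variants of Feige's reduction. Our profits are not concave. Moreover, our sets are the feasible tours of a metric, so they cannot be chosen freely in a reduction.

We borrow several ideas. Solving a linear program through approximate separation is standard; see Carr and Vempala [16]. Convoy sizes with tails proportional to $1/r$ resemble Luby's ideal soliton distribution [17], and Lemma 2 is akin to the inequalities for sums of Pareto variables in [18]. Section VI-A uses the framework of [10]–[12], together with geometrically spaced densities as in the hardness of unique coverage [13]. Section VI-B reasons about the excess, or regret, of a path [2], [14]. Its nested edge classes are reminiscent of priority network design [15].

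## III. Preliminaries

### A. System Model

We use the model of [1]. There are nodes $V=\{v_1,\dots,v_n\}$, a source $s$, and a destination $t$, possibly equal to $s$. Travel costs $c(\cdot,\cdot)$ are symmetric and satisfy the triangle inequality. Serving $v_i$ costs $h(v_i)\ge0$.

A simple $s$–$t$ path is *feasible* if its travel and service costs total at most the budget $B$. We assume $c(s,t)\le B$. Each of the $K$ vehicles follows one feasible path. A *convoy* of size $m$ is a group of $m$ vehicles that follow the same path.

### B. Profit Function

Node $v_i$ yields profit $u_i(j)$ when $j$ vehicles serve it. The function $u_i$ is nondecreasing, satisfies $u_i(0)=0$, and is given as a table of integers for $0\le j\le K$. We extend it as a constant beyond $K$ and put $\Delta_i(j)=u_i(j)-u_i(j-1)$.

For $1\le R\le K$, the profits have *order $R$* if

$$\Delta_i(j)\le\Delta_i(j')\qquad\text{for all } i,\ j>R,\ 1\le j'<j .$$

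Such a function is a nonnegative combination of *thresholds* and *ramps*:

$$u_i(j)=\sum_{r=1}^{R}a_{ir}\,\mathbf 1[j\ge r]+\sum_{l=R+1}^{K}b_{il}\min\{j,l\}, \tag{2}$$

where $a_{ir}=\Delta_i(r)-\Delta_i(R+1)$ and $b_{il}=\Delta_i(l)-\Delta_i(l+1)$. For real $z\ge0$, define

$$\bar u_i(z)=\sum_{r=1}^{R}a_{ir}\min\{z/r,1\}+\sum_{l=R+1}^{K}b_{il}\min\{z,l\}. \tag{3}$$

The function $\bar u_i$ is concave, nondecreasing, and linear between consecutive integers. It is at least $u_i$ on the integers.

### C. Problem Definition

The *GTOP of order $R$* is to choose feasible paths $P_1,\dots,P_K$, not necessarily distinct, that maximize $\sum_i u_i(n_i)$. Here $n_i$ is the number of indices $k$ with $v_i\in P_k$. We denote the maximum by $OPT$.

### D. Approximation Ratio

An algorithm has ratio $\gamma$ if it always earns at least $\gamma\cdot OPT$.

An *$\alpha$-solver* receives rational weights $\omega_i\ge0$ on the nodes of the given network. It returns a feasible path $P$ whose weight $\omega(P)=\sum_{v_i\in P}\omega_i$ is at least $\alpha$ times the maximum. Service costs can be moved onto the edges without violating the triangle inequality [1, Lemma 2]. Hence [4], with the usual rounding of weights, gives a polynomial-time $\frac1{2+\epsilon}$-solver for every fixed $\epsilon>0$.

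The left side of (1) is convex in $\gamma$ and lies between $H_R\gamma$ and $-H_R\ln(1-\gamma)$. Therefore

$$1-e^{-\alpha/H_R}\le\gamma_R(\alpha)\le\alpha/H_R,\qquad \gamma_R(\alpha)\ge\alpha\,\gamma_R(1). \tag{4}$$

## IV. Approximation Algorithm for Large Fleets

A large convoy can satisfy any threshold, while many small convoys reach more nodes. The algorithm balances the two by mixing all sizes from $1$ to $R$.

### A. Algorithm

The algorithm first generates a set $\mathcal Q$ of feasible paths and solves

$$\max\ \sum_i\bar u_i(z_i)\quad\text{s.t.}\quad \alpha z_i\le K\!\!\sum_{P\in\mathcal Q:\,v_i\in P}\!\!x_P,\quad \sum_{P\in\mathcal Q}x_P=1,\quad x\ge0,\quad 0\le z_i\le K. \tag{5}$$

This is a linear program, since each $\bar u_i$ is concave and piecewise linear.

It then forms convoys. Write $\gamma=\gamma_R(\alpha)$ and define

$$\tau_1=-\ln(1-\gamma),\qquad \tau_r=\gamma/r\quad(2\le r\le R),\qquad\tau_{R+1}=0 .$$

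The *rate* of size $m$ is $\nu_m=\tau_m-\tau_{m+1}$. Thus sizes of at least $r$ have total rate $\tau_r\ge\gamma/r$ for $1\le r\le R$. By (1),

$$\sum_{m=1}^R m\nu_m=\sum_{r=1}^R\tau_r=\alpha. \tag{6}$$

> **Algorithm 1** Mixed Convoys
>
> **Require:** an instance of order $R$, an $\alpha$-solver, and $0<\epsilon<1$.
>
> **Ensure:** $K$ feasible paths.
>
> 1. Let $\delta=\epsilon/4$. Compute a solution $(x,z)$ of (5) by Lemma 1.
> 2. For each $m\le R$ independently, create a Poisson number of convoys of size $m$, with mean $(1-\delta)K\nu_m/\alpha$.
> 3. Give each convoy an independent path drawn from $x$.
> 4. If the convoys contain more than $K$ vehicles, discard all of them.
> 5. Send every unused vehicle directly from $s$ to $t$.

We remove the randomness in the proof of Theorem 1.

### B. Algorithm Analysis

We first show that (5) attains nearly $OPT$. We then show that the same rates serve all thresholds and ramps at once. Finally, we bound the loss in Step 4.

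***Lemma 1:*** For $0<\delta<1$, a set $\mathcal Q$ and a solution of (5) with value at least $(1-\delta)OPT$ can be found with running time and number of solver calls polynomial in the input size and $1/\delta$.

*Proof:* Assume $OPT\ge1$, as otherwise there is nothing to prove. By duality, the value of (5) is the minimum of $\sum_{i\ge1} y_i+(K/\alpha)y_0$ subject to

$$\omega_i\ge0,\qquad y_i+j\omega_i\ge\bar u_i(j)\quad(0\le j\le K), \tag{7}$$

and the path constraints $y_0\ge\omega(P)$ for $P\in\mathcal Q$.

Fix $\Theta<OPT$. Suppose that $(y,\omega)$ satisfies (7) and has objective at most $\Theta$. Let $P$ be the solver's answer for $\omega$, and let an optimal solution have paths $P_k^*$ and visit counts $n_i^*$. If $y_0\ge\omega(P)$, then

$$(K/\alpha)y_0\ge\sum_k\omega(P_k^*)=\sum_in_i^*\omega_i .$$

By (7), the objective would then be at least $\sum_i\bar u_i(n_i^*)\ge OPT$, a contradiction.

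Thus the solver always supplies a violated path constraint. The ellipsoid method finds polynomially many paths whose constraints exclude every objective value up to $\Theta$. With these paths, (5) has value greater than $\Theta$.

We run this procedure for $\Theta=(1-\delta)^j\sum_iu_i(K)$, $j=0,1,\dots$, up to and including the first value below $1$. A run is abandoned if the solver's path is not violated. Let $\mathcal Q$ contain all paths found. One of the trial values lies in $[(1-\delta)OPT,\,OPT)$, which proves the lemma. □

For $z\ge0$, let $X(z)=\sum_m mN_m$, where the $N_m$ are independent Poisson variables with means $z\nu_m$. The next lemma is the key estimate. At $z=r\ge2$, a convoy of size at least $r$ appears with probability only $1-e^{-\gamma}<\gamma$. The lemma shows that smaller convoys meeting at the node make up the difference.

***Lemma 2:*** For $z\ge0$ and $1\le r\le R$, we have $\Pr[X(z)\ge r]\ge\gamma\min\{z/r,1\}$.

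*Proof:* Put $p_z(r)=\Pr[X(z)\ge r]$. Let $\Phi_z(r)=\gamma\min\{z/r,1\}$ for $r\ge1$, and $\Phi_z(r)=1$ for $r\le0$. Then $\Phi_z$ is nonincreasing in $r$. We claim that, for $r\ge1$,

$$\sum_{j=1}^{r}\frac{\gamma}{j}\big(\Phi_z(r-j)-\Phi_z(r-j+1)\big)\ \ge\ \Phi_{z+1}(r)-\Phi_z(r). \tag{8}$$

Both sides are linear in $z$ between consecutive integers, so we may assume that $z$ is an integer. All terms on the left are nonnegative.

- If $z\ge r$, the right side is zero.
- If $z=0$, both sides equal $\gamma/r$.
- If $1\le z<r$, the right side is $\gamma/r$. The differences for $j\le r-z$ sum to $\gamma(r-z)/r$, so these terms contribute at least $\gamma^2/r$. The term $j=r$ contributes $\gamma(1-\gamma)/r$.

This proves (8).

We next prove the lemma for $0\le z\le1$, by induction on $r$. For $r=1$, concavity gives $p_z(1)=1-(1-\gamma)^z\ge\gamma z$. For $2\le r\le R$, the forward equation of the compound Poisson process and the induction hypothesis give

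$$\begin{aligned}
\frac{d}{dz}p_z(r)&=\sum_m\nu_m\big(p_z(r-m)-p_z(r)\big)\\
&\ge\sum_m\nu_m\big(\Phi_z(r-m)-\Phi_z(r)\big)-\tau_1\big(p_z(r)-\Phi_z(r)\big).
\end{aligned}$$

The last sum equals $\sum_{j=1}^r\tau_j\big(\Phi_z(r-j)-\Phi_z(r-j+1)\big)$. By (8), it is at least $\Phi_{z+1}(r)-\Phi_z(r)$. Since $z+1\le r$, this equals $\gamma/r=\frac d{dz}\Phi_z(r)$. Hence $e^{\tau_1z}\big(p_z(r)-\Phi_z(r)\big)$ is nondecreasing on $[0,1]$. It vanishes at $z=0$, which completes the induction.

Finally, suppose that the lemma holds at $z$ for all $r\le R$. The variable $X(z+1)$ is the sum of independent copies of $X(z)$ and $X(1)$. Therefore

$$\begin{aligned}
p_{z+1}(r)&\ge\mathbb E\,\Phi_z\big(r-X(1)\big)\\
&=\Phi_z(r)+\sum_{j=1}^rp_1(j)\big(\Phi_z(r-j)-\Phi_z(r-j+1)\big)\ \ge\ \Phi_{z+1}(r),
\end{aligned}$$

by $p_1(j)\ge\gamma/j$ and (8). The lemma follows for all $z\ge0$. □

***Lemma 3:*** For every node $v_i$ and every $z\ge0$, we have $\mathbb E\,u_i(X(z))\ge\gamma\,\bar u_i(z)$.

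*Proof:* Lemma 2 handles the thresholds in (2). For the ramps, we use

$$\min\{j,l\}\ge l\big(1-(1-1/l)^j\big). \tag{9}$$

The variable $X(z)$ is at least $\sum_mN_m$, which is Poisson with mean $z\tau_1$. Hence

$$\mathbb E\min\{X(z),l\}\ge l\big(1-(1-\gamma)^{z/l}\big)\ge\gamma\min\{z,l\}.$$

Summing over the terms of (2) proves the lemma. □

***Theorem 1:*** Let $0<\epsilon<1$. Given an $\alpha$-solver, the GTOP of order $R$ with $K\ge1024R/(\alpha\epsilon^3)$ vehicles has a deterministic polynomial-time algorithm with ratio $(1-\epsilon)\gamma_R(\alpha)$.

*Proof:* The assumption reads $K\ge16R/(\alpha\delta^3)$. Let $T$ be the number of vehicles in the convoys of Step 2. By (6), $\mathbb ET=(1-\delta)K$. Since $\tau_1\le1$, we have $\gamma=1-e^{-\tau_1}\ge\tau_1/2$. Therefore

$$\operatorname{Var}T\le\frac K\alpha\sum_mm^2\nu_m=\frac K\alpha\sum_{r=1}^R(2r-1)\tau_r\le\frac{2\gamma RK}{\alpha}.$$

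As $R\le\delta K/2$, Chebyshev's inequality gives

$$p:=\Pr[T>K-R]\le\frac{8\gamma R}{\alpha\delta^2K}\le\frac{\gamma\delta}2 .$$

Fix a node $v_i$ with $z_i>0$. For the analysis, mark each convoy through $v_i$ independently with probability $\alpha z_i/(K\sum_{P\ni v_i}x_P)$, which is at most $1$ by (5). Let $X_i$ be the total size of the marked convoys. It is distributed as $X((1-\delta)z_i)$. By Lemma 3 and concavity,

$$\mathbb E\,u_i(X_i)\ge(1-\delta)\gamma\,\bar u_i(z_i).$$

A Poisson variable $N$ satisfies $\mathbb E[Nf(N)]=\mathbb E[N]\,\mathbb E[f(N+1)]$. Applying this to the number of marked convoys of each size gives

$$\mathbb E\big[X_i\mathbf 1[T>K]\big]\le p\,\mathbb EX_i\le p\,z_i .$$

Concavity also gives $u_i(X_i)\le\bar u_i(X_i)\le\bar u_i(z_i)(1+X_i/z_i)$. Thus

$$\mathbb E\big[u_i(X_i)\mathbf 1[T>K]\big]\le2p\,\bar u_i(z_i)\le\delta\gamma\,\bar u_i(z_i).$$

The expected profit of $v_i$ after Step 4 is therefore at least $(1-2\delta)\gamma\,\bar u_i(z_i)$. By Lemma 1, the expected total profit is at least $(1-3\delta)\gamma\, OPT$.

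It remains to remove the randomness. Given their total number, the convoys are independent and identically distributed. Only totals up to $K$ earn profit, so we try each of them. We then fix the size and path of one convoy at a time, maximizing the conditional expected profit.

For each node, this expectation is computed by dynamic programming over the number of vehicles used and the number that serve the node. Computing with polynomially many bits loses at most a further $\delta\gamma\,OPT$. Since $4\delta=\epsilon$, the theorem follows. □

## V. Approximation Algorithm for Any Number of Vehicles

When $R$ is comparable with $K$, the fleet cannot hold convoys of all sizes together. Using a single random size loses only a constant factor.

### A. Algorithm

Let $\pi_m=\frac1{(m+1)H_R}$ for $1\le m<R$, and let $\pi_R=\frac1{H_R}$. These numbers sum to $1$, and

$$\sum_{m=r}^R\frac{\pi_m}m=\frac1{rH_R}\qquad(1\le r\le R). \tag{10}$$

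> **Algorithm 2** Equal Convoys
>
> **Require:** an instance of order $R$ and an $\alpha$-solver.
>
> **Ensure:** $K$ feasible paths.
>
> 1. Compute $(x,z)$ by Lemma 1 with $\delta=0.1$.
> 2. Choose a size $m$ with probability $\pi_m$.
> 3. Form $\lfloor K/m\rfloor$ convoys of size $m$, and give each an independent path drawn from $x$.
> 4. Send every unused vehicle directly from $s$ to $t$.

### B. Algorithm Analysis

***Theorem 2:*** Given an $\alpha$-solver, the GTOP of order $R$ has a deterministic polynomial-time algorithm with ratio $\alpha/(3H_R)$, for every $K$.

*Proof:* Put $\theta=1-e^{-\alpha/2}\ge0.39\alpha$. Fix $m$ and a node $v_i$. The number $N$ of convoys through $v_i$ is binomial. Its mean is at least $\alpha z_i/(2m)$, because $\lfloor K/m\rfloor\ge K/(2m)$. By (9), for every integer $l\ge1$,

$$\mathbb E\min\{N,l\}\ge l\big(1-e^{-\alpha z_i/(2ml)}\big)\ge\theta\min\{z_i/m,\,l\}.$$

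The ramp at $l$ therefore has expectation at least $(\theta/m)\min\{z_i,l\}$. Taking $l=1$ shows that a threshold $r\le m$ is reached with probability at least $(\theta r/m)\min\{z_i/r,1\}$.

Averaging over $m$ with (10), the expected profit of $v_i$ is at least $\theta\,\bar u_i(z_i)/H_R$. The total is at least $0.9\,\theta\, OPT/H_R\ge\alpha\, OPT/(3H_R)$. Trying every $m$ and using conditional expectations makes the algorithm deterministic. □

***Corollary 1:*** In arbitrary metrics, the GTOP with arbitrary nondecreasing profits has a polynomial-time algorithm with ratio $1/(7H_K)$. For every fixed $\epsilon>0$, the GTOP of order $R$ has one with ratio $\gamma_R(1)/(2+\epsilon)$, provided that $K/R$ exceeds a constant depending only on $\epsilon$.

*Proof:* Use the solver from [4]. For the first claim, apply Theorem 2 with $R=K$ and $\alpha=3/7$. For the second, apply Theorem 1 and (4) with sufficiently small error parameters. □

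## VI. Hardness of Approximation

We first prove hardness for a problem with explicitly listed sets, and then realize the sets as tours. Two obstacles arise.

First, a vehicle can switch between two tours wherever they meet. We restrict switching by placing the nodes at many different scales of distance from the budget limit. Second, these scales allow the fleet to concentrate on a small part of the network, and thresholds reward concentration. The set system must therefore be hard for solutions of *every* size.

A *coverage system* consists of sets $S$ and elements $v$. Each element has a nondecreasing profit $u_v$ with $u_v(0)=0$ that is constant from $R$ onward. A solution gives each set an integer multiplicity $\mu(S)\ge0$. Its size and value are

$$|\mu|=\sum_S\mu(S),\qquad \operatorname{val}(\mu)=\sum_vu_v\Big(\sum_{S\ni v}\mu(S)\Big).$$

The system is *$b$-bounded* if every set has at most $b$ elements, every element lies in at least one and at most $b$ sets, and $\sum_vu_v(R)\le b$. Profits in this section are rational and can be scaled to integers.

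For $\kappa_0,\kappa_1\ge0$, the problem $\mathrm{Gap}(Y,\kappa_0,\kappa_1)$ receives a system and a positive integer $k$, and must distinguish the following cases.

- **Yes:** some $k$ distinct sets, each taken once, have value at least $Y$.
- **No:** every $\mu$ satisfies $\operatorname{val}(\mu)\le\kappa_0+\kappa_1|\mu|/k$.

### A. A Hard Coverage System

We use the standard hardness of Label Cover [10], [19]. An instance is a biregular bipartite graph with sides $A$ and $Z$, label sets $\Sigma$ and $\Gamma$, and a map $\pi_{az}:\Sigma\to\Gamma$ for each edge $az$. A labeling satisfies $az$ if $\pi_{az}$ maps the label of $a$ to that of $z$.

For every $\eta>0$ and every integer $D$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most an $\eta$ fraction can. This holds when the vertices of $Z$ have degree at least $D$, and all degrees and label sets are bounded in terms of $\eta$ and $D$.

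In the rest of this section, let

$$\gamma=\gamma_R(1),\qquad \tau_1=-\ln(1-\gamma),\qquad Y=e^{\tau_1}+H_R-1 .$$

***Lemma 4:*** For every $R\ge1$ and $0<\delta\le1$, there is an integer $b$ such that $\mathrm{Gap}(Y-\delta,\ \gamma Y-1+\delta,\ 1+\delta)$ is NP-hard on $b$-bounded systems in which every profit is a multiple of a threshold $\mathbf 1[j\ge r]$ with $r\le R$.

*Proof:* Choose integers $M\ge4R/\delta$ and $D\ge\max\{R,6/\delta\}$. We fix $\eta$ at the end.

*Construction.* There is a set for each pair $(a,\sigma)\in A\times\Sigma$, and $k=|A|$. A *star* is a tuple $(z,a_1,\dots,a_D)$ in which the $a_j$ are distinct neighbors of $z\in Z$.

Each of the following *types* has a threshold, a weight, and a random map $\varphi$ from $\Gamma$ to subsets of $[D]=\{1,\dots,D\}$. The values $\varphi(\rho)$ are independent for different $\rho\in\Gamma$.

- Type $1$ has threshold $1$ and a rational weight in $[e^{\tau_1}-\delta,\,e^{\tau_1}]$. Each $\varphi(\rho)$ is a uniformly random singleton.
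- Type $(r,\ell)$, for $2\le r\le R$ and $1\le\ell\le M$, has threshold $r$ and weight $2^\ell/(rM)$. With probability $2^{-\ell}$, the value $\varphi(\rho)$ is a uniformly random $r$-subset. Otherwise it is empty.

Let $W$ be the sum of the type weights.

There is one element for each star, each type, and each possible $\varphi$. On reaching its threshold, the element earns the type weight times the probability of $\varphi$, divided by the number of stars. It belongs to the sets $(a_j,\sigma)$ with $j\in\varphi(\pi_{a_jz}(\sigma))$. Elements that lie in no set are dropped.

The system is $b$-bounded for a constant $b$. The value of a solution is the average, over stars, of the *star value*: the weighted sum, over types, of the probability that the threshold is reached.

*Yes case.* Take the $k$ sets given by a satisfying labeling. If $z$ has label $\rho$, an element of a star at $z$ lies in exactly $|\varphi(\rho)|$ chosen sets. The value is therefore at least $e^{\tau_1}-\delta+\sum_{r=2}^R1/r=Y-\delta$.

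*No case.* Fix $\mu$ and a star. The *size* of a pair $(j,\rho)$ is the sum of $\mu(a_j,\sigma)$ over all $\sigma$ with $\pi_{a_jz}(\sigma)=\rho$. A pair of positive size is an *item*, and it is *selected* if $j\in\varphi(\rho)$. An element is covered as many times as the total size of the selected items.

Let $Dd_r$ be the number of items of size at least $r$, and let $D\lambda$ be the total size of all items. Then $\sum_{r=1}^Rd_r\le\lambda$. By biregularity, the average of $\lambda$ over stars is $|\mu|/k$.

Call the star *clean* if no two items have the same $\rho$. In a clean star, the items are selected independently. We bound its value type by type, assuming $d_1>0$.

For type $1$, the threshold is reached with probability

$$1-(1-1/D)^{Dd_1}\le1-e^{-d_1}+1/D .$$

The tangent to the concave function $e^{\tau_1}(1-e^{-d})$ at $d=\tau_1$, together with (1), gives

$$e^{\tau_1}(1-e^{-d})\le e^{\tau_1}\gamma-\tau_1+d=\gamma Y-1+d .$$

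Setting $d=0$ shows that $\gamma Y-1\ge0$. Since $e^{\tau_1}<3$, type $1$ contributes at most $\gamma Y-1+d_1+3/D$.

For type $(r,\ell)$, each item is selected with probability $r2^{-\ell}/D$. Put $y_\ell=r2^{-\ell}d_1$. To reach the threshold, either an item of size at least $r$ is selected, or at least two items are selected. The probability is thus at most $r2^{-\ell}d_r+\min\{1,y_\ell^2\}$.

The numbers $y_\ell$ form a geometric sequence with ratio $1/2$, so

$$\sum_\ell\min\{y_\ell,1/y_\ell\}\le4. \tag{11}$$

The types $(r,1),\dots,(r,M)$ therefore contribute at most

$$d_r+\frac{d_1}M\sum_\ell\min\{y_\ell,1/y_\ell\}\le d_r+\frac{4\lambda}M .$$

This is why concentration does not help: however large $\lambda$ is, chance meetings are efficient for only a few values of $\ell$.

Adding all types, a clean star has value at most

$$\gamma Y-1+\delta/2+(1+\delta)\lambda. \tag{12}$$

The bound also holds for a star without items. It holds for any star with $\lambda>W$ as well, since no star value exceeds $W$.

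It remains to consider stars that are not clean and have $\lambda\le W$. Let the *list* of $a\in A$ be $\{\sigma:\mu(a,\sigma)>0\}$, and call it *short* if it has at most $DW$ labels. Each remaining star contains two vertices with short lists whose projections to $z$ intersect.

Let $\vartheta$ be the probability of this event for two independent random neighbors of a random $z$. Label each $a$ randomly from its list. Label each $z$ by projecting an independent random label from the list of a random neighbor. Empty lists are handled arbitrarily. In expectation, this labeling satisfies at least a $\vartheta/(DW)^2$ fraction of the edges. Hence $\vartheta\le(DW)^2\eta$.

Requiring the two neighbors to be distinct at most doubles the probability. A star has fewer than $D^2/2$ pairs, so the remaining stars form at most a $D^4W^2\eta$ fraction of all stars. They contribute at most $D^4W^3\eta$ to the value.

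The constants $D$ and $W$ do not depend on $\eta$, so we may take $\eta=\delta/(2D^4W^3)$. Averaging (12) then completes the proof. □

### B. From Coverage Systems to Tours

Fix $b$, $R$, and $0<\delta\le1$. We transform a $b$-bounded instance of $\mathrm{Gap}(Y',\kappa_0,\kappa_1)$, for arbitrary parameters $Y',\kappa_0,\kappa_1$, into a GTOP instance.

**Colors.** Let $Q=b^2$. Greedily color the sets with $[Q]$ so that intersecting sets have different colors. Likewise, color the elements with $[Q]$ so that elements of a common set have different colors.

Replace the system by $2Q$ disjoint copies, using each cyclic shift of the set colors twice, and divide all profits by $2Q$. The system remains $b$-bounded. In the Yes case, a solution of value at least $Y'$ now has exactly $2k$ sets of each color. In the No case, averaging over the copies gives

$$\operatorname{val}(\mu)\le\kappa_0+\kappa_1\frac{|\mu|}{2Qk}\qquad\text{for all }\mu. \tag{13}$$

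**Levels and classes.** Define the constants

$$\xi=\frac\delta b,\qquad N=\Big\lceil\frac{8Q\ln(R+1)}{\xi^2}\Big\rceil,\qquad J=\Big\lceil\frac{6Q^3N}\xi\Big\rceil,\qquad \Lambda_a=(J+2)^{Q-a}\quad(0\le a\le Q).$$

Let $L$ be any integer constant with $L\ge\Lambda_0/\delta$. The *node levels* are $\mathcal X=\{\Lambda_0+1,\dots,\Lambda_0+L\}$, and the *classes* are $\mathcal G=\{\Lambda_0+1,\dots,2\Lambda_0+L\}$.

A *pattern* is a vector $\mathbf j\in\{2,\dots,J+1\}^Q$. At level $x$, it assigns the class $x+j_a\Lambda_a\in\mathcal G$ to color $a$. Since $\Lambda_a<j_a\Lambda_a<\Lambda_{a-1}$, different colors receive different classes. We need a small supply of patterns that behave like random ones.

***Lemma 5:*** There are patterns $\mathbf j^{p,x,i}$, for $p\in[Q]$, $x\in\mathcal X$ and $i\in[N]$, with the following properties.

(i) For fixed $x$ and $a$, the numbers $j_a^{p,x,i}$ are distinct over all pairs $(p,i)$.

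(ii) Let $p\in[Q]$, $r\in[R]$, and $\psi_1,\dots,\psi_Q:\mathcal G\to\{0,\dots,R\}$. Say that $(x,\mathbf j)$ *passes* if $\sum_a\psi_a(x+j_a\Lambda_a)\ge r$. The fraction of pairs $(x,i)$ for which $(x,\mathbf j^{p,x,i})$ passes is at most $\xi$ plus the probability that a uniformly random $(x,\mathbf j)$ passes.

*Proof:* Draw all patterns independently and uniformly. Since $|\mathcal G|\le2L$, there are at most $(R+1)^{3QL}$ choices of $(p,r,\psi_1,\dots,\psi_Q)$. By Hoeffding's inequality, each choice has error greater than $\xi/2$ with probability at most $e^{-\xi^2LN/2}\le(R+1)^{-4QL}$. With probability at least $1/2$, no choice does.

A pattern *collides* if it agrees in some coordinate with another pattern at the same level. This happens with probability at most $Q^2N/J$. By Markov's inequality, with probability at least $2/3$ there are at most $3Q^3N^2L/J\le\xi LN/2$ colliding patterns.

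Choose an outcome with both properties. Replace the colliding patterns one at a time, using unused values in every coordinate. This is possible because $J\ge QN$. It establishes (i), and it changes each fraction in (ii) by at most $\xi/2$. □

These patterns form an object of constant size, so they can be found by exhaustive search.

**The network.** We build a multigraph with three kinds of vertices.

- The depot $s=t$ has level $0$.
- For each $g\in\mathcal G$ and $0\le a\le Q$, a *hub* $o(g,a)$ has level $g-\Lambda_a$.
- For each element $v$, each $x\in\mathcal X$ and each $i\in[N]$, a *node* $(v,x,i)$ has level $x$ and profit function $u_v/(LN)$.

Join the depot to every hub $o(g,0)$. For each set $S$ of color $a$ and each class $g$, add a path from $o(g,a-1)$ to $o(g,a)$, called the *chain* $(S,g)$. Its edges have color $a$ and class $g$. Its interior vertices, in increasing order of level, are the nodes $(v,x,i)$ with

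$$v\in S\qquad\text{and}\qquad x+j_a^{p,x,i}\Lambda_a=g,$$

where $p$ is the color of $v$.

By Lemma 5(i), a chain has at most one node at each level. Thus it has at most $J$ nodes, and each edge of color $a$ changes the level by at least $\Lambda_a$. A node lies on exactly one chain for each set containing its element, and hence on at most one chain of each color.

Let $\beta=Q(J+1)\ge3$, and let the *height* of level $x$ be $1-\beta^{-x}$. The length of an edge is the difference between the heights of its ends, plus a *surcharge* $\beta^{-g}$ if the edge has class $g$. Edges at the depot have no surcharge.

The GTOP instance consists of the depot and the nodes, with shortest-path distances and no service costs. We set

$$B=2,\qquad K=(L+\Lambda_0)k .$$

***Lemma 6:*** A closed walk from the depot of length at most $2$ uses edges of at most $2Q$ chains.

*Proof:* Let $y$ be the highest level on the walk. Split the walk at a vertex of level $y$, and direct both halves away from the depot. The height differences contribute at least $2-2\beta^{-y}$ to the length.

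Suppose that a half descends from a level $x'\le y$ to a level $x<x'$. This adds at least $2(\beta^{-x}-\beta^{-x'})\ge4\beta^{-y}$ to the length, which is impossible. So both halves ascend at every step. An edge of class $g<y$ is also impossible, since its surcharge is at least $3\beta^{-y}$.

Consider two consecutive chain edges of one half. Let the first have color $a$ and class $g$. It arrives at a level greater than $g-\Lambda_{a-1}$. If the second had a smaller color, it would rise by at least $\Lambda_{a-1}$. It would then reach a level greater than $g\ge y$, a contradiction.

Hence colors never decrease along a half. If the second edge also has color $a$, the common vertex is a node, because the color increases at a hub. That node lies on only one chain of color $a$, so both edges belong to this chain. Each half therefore uses at most one chain of each color. □

***Lemma 7:*** The instance above is constructed in polynomial time, and every feasible tour serves at most $2QJ$ nodes. In the Yes case, $OPT\ge Y'$. In the No case, $OPT\le\kappa_0+(1+\delta)\kappa_1+\delta$.

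*Proof:* All of $Q,N,J,L$ are constants, so the construction is polynomial. A feasible tour expands into a closed walk of length at most $2$. Every node that it serves lies on a chain used by this walk. Lemma 6 then gives the bound $2QJ$.

*Yes case.* Assign $k$ vehicles to each class $g$. For every color, distribute the $2k$ chosen sets among these vehicles, two per vehicle. A vehicle travels from the depot to $o(g,Q)$ along the class-$g$ chains of its first sets, and it returns along those of its second sets. The hub $o(g,Q)$ has level $g-1$, so the walk has length at most

$$2-2\beta^{-(g-1)}+2Q(J+1)\beta^{-g}=2 .$$

Shortcutting gives a feasible tour through the same nodes.

A node $(v,x,i)$ lies on a traveled chain for each chosen set containing $v$. These chains have different colors, hence different classes, so they are traveled by different vehicles. The total profit is therefore at least $Y'$.

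*No case.* Take any $K$ feasible tours, and let $\mu(S,g)$ be the number of vehicles whose walks use an edge of the chain $(S,g)$. By Lemma 6,

$$\sum_{S,g}\mu(S,g)\le2QK .$$

For a level $x$ and a pattern $\mathbf j$, define a solution of the coverage system by

$$\mu_{x,\mathbf j}(S)=\mu(S,\ x+j_a\Lambda_a),\qquad\text{where $a$ is the color of $S$.}$$

If $v$ has color $p$, the node $(v,x,i)$ is served by at most $\sum_{S\ni v}\mu_{x,\mathbf j}(S)$ vehicles, with $\mathbf j=\mathbf j^{p,x,i}$.

Fix $v$. Let $\psi_a(g)=\min\{R,\mu(S,g)\}$ if a set $S\ni v$ has color $a$, and let $\psi_a=0$ otherwise. The function $u_v$ is a nonnegative combination of thresholds whose coefficients sum to $u_v(R)$. Apply Lemma 5(ii) to each threshold and sum over $v$. The total profit is at most

$$\mathbb E_{x,\mathbf j}\operatorname{val}(\mu_{x,\mathbf j})+\xi\sum_vu_v(R)\ \le\ \mathbb E_{x,\mathbf j}\operatorname{val}(\mu_{x,\mathbf j})+\delta,$$

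where $(x,\mathbf j)$ is uniformly random. Each class equals $x+j_a\Lambda_a$ with probability at most $1/L$. Hence

$$\mathbb E\,|\mu_{x,\mathbf j}|\le2QK/L\le(1+\delta)\,2Qk .$$

Inequality (13) holds for solutions of every size and is affine in the size. Taking its expectation proves the lemma. □

### C. The Approximation Threshold

***Theorem 3:*** For every fixed $R\ge1$ and $\epsilon>0$, there is a constant $q$ such that it is NP-hard to approximate the GTOP of order $R$ with ratio $\gamma_R(1)+\epsilon$. This holds even if $s=t$, there are no service costs, every feasible tour serves at most $q$ nodes, and each node pays a fixed profit once $r_i\le R$ vehicles serve it. It also holds when $K$ exceeds any given constant.

*Proof:* Combine Lemmas 4 and 7, taking $L$ large enough for the desired bound on $K$. In the Yes case, $OPT\ge Y-\delta$. In the No case,

$$OPT\le(\gamma Y-1+\delta)+(1+\delta)^2+\delta\le\gamma Y+5\delta .$$

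Since $Y\ge1$, the quotient of the two bounds is less than $\gamma+\epsilon$ for sufficiently small $\delta$. □

***Corollary 2:*** Fix $R$. For all fixed $q$ and $\epsilon>0$, the ratio $\gamma_R(1)-\epsilon$ is achievable in polynomial time, for every $K$, on instances of order $R$ whose feasible paths serve at most $q$ nodes. Unless P = NP, no constant greater than $\gamma_R(1)$ is achievable for all $q$. In particular, unless P = NP, no polynomial-time algorithm with access to a $1$-solver for the input network achieves such a constant.

*Proof:* For fixed $q$, the feasible paths can be listed in polynomial time, which gives a $1$-solver. If $K\ge1024R/\epsilon^3$, apply Theorem 1. Otherwise $K$ is bounded, and we enumerate all solutions. The negative statements follow from Theorem 3. □

Since $\gamma_R(1)\le1/H_R$, Theorem 3 rules out every constant ratio for arbitrary nondecreasing profits. Its instances give different thresholds to different nodes. In the UAV model of [1], by contrast, all nodes share one function and differ only in priority. We finally show that this restriction does not restore a constant ratio.

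***Theorem 4:*** For every $\epsilon>0$, there is a nondecreasing function $u$ such that it is NP-hard to approximate the GTOP with ratio $\epsilon$, even if every $u_i$ is a positive multiple of $u$.

*Proof:* Choose an integer $I>\max\{1,15/\epsilon\}$. Put $M=6I$, $C=I2^M$, and $r_f=C^{2f}$ for $1\le f\le I$. Let $D=R=r_I$. Define

$$u(j)=\max\{C^f:r_f\le j\},$$

with $u(j)=0$ for $j<r_1$.

Repeat the construction of Lemma 4 using only the types $(r_f,\ell)$, where $1\le f\le I$ and $1\le\ell\le M$. Replace the weighted threshold of type $(r_f,\ell)$ by the function $\frac{2^\ell}{MC^f}\,u$. In the Yes case, each type contributes $1/M$, so the value is $I$.

In the No case, consider a clean star with $\lambda>0$ and a type $(r,\ell)$ with $r=r_f$. Let $X$ be the total size of the selected items, so that $\mathbb EX=r2^{-\ell}\lambda$. Checking each step of $u$ gives

$$\frac{u(X)}{C^f}\le\mathbf 1[X\ge r]+\frac1C+\frac X{Cr}. \tag{14}$$

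Suppose that $X\ge r$ and every selected item has size less than $r/2$. Then the sum of the products of sizes, over ordered pairs of distinct selected items, is at least $X(X-r/2)\ge r^2/2$. By independence, this sum has expectation at most $(\mathbb EX)^2$. Markov's inequality gives

$$\Pr[X\ge r]\le r2^{-\ell}d_{r/2}+\min\{1,\ 2\cdot4^{-\ell}\lambda^2\}.$$

Multiply the expectation of (14) by $2^\ell/M$ and sum over $\ell$, using (11) with $y_\ell=\sqrt2\,2^{-\ell}\lambda$. The types with this value of $r$ contribute at most

$$r\,d_{r/2}+\frac{6\lambda}M+\frac{2^M}C+\frac\lambda C\ \le\ r\,d_{r/2}+\frac{1+2\lambda}I .$$

An item of size $m$ is counted in $d_{r_f/2}$ only if $r_f\le2m$, and these values of $r_f$ sum to at most $4m$. Hence $\sum_fr_fd_{r_f/2}\le4\lambda$. A clean star thus has value at most $1+6\lambda$.

Handle the other stars as in Lemma 4, with $W$ equal to the sum of the maximum profits of the types. For sufficiently small $\eta$, this shows that $\mathrm{Gap}(I,2,6)$ is NP-hard on bounded systems whose profits are multiples of $u$.

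Lemma 7 with $\delta=1$ now gives $OPT\ge I$ in the Yes case and $OPT\le15$ in the No case. Since $15/I<\epsilon$, the theorem follows. □

## VII. Conclusion

We studied the GTOP when returns may increase for the first $R$ vehicles at a node. Convoys with harmonically distributed sizes achieve the ratio $(1-\epsilon)\gamma_R(\alpha)$ for large fleets and $\alpha/(3H_R)$ for all fleets. For every fixed $R$, the first ratio is optimal at $\alpha=1$, up to $\epsilon$, unless P = NP. The loss of order $\log R$ therefore remains even when a single vehicle can be routed optimally.

Three questions remain open. The first is whether $\gamma_R(\alpha)$ can be attained for every $K$. The second is the exact threshold in general metrics, which for large fleets we determine only within a factor of two. The third is whether the logarithmic loss persists when vehicles may slightly exceed their budgets, since our reduction relies on strict budgets.

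## References

[1] W. Xu, W. Liang, Z. Xu, J. Peng, D. Peng, T. Liu, X. Jia, and S. K. Das, "Approximation algorithms for the generalized team orienteering problem and its applications," *IEEE/ACM Trans. Netw.*, vol. 29, no. 1, 2021.

[2] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff, "Approximation algorithms for orienteering and discounted-reward TSP," *SIAM J. Comput.*, vol. 37, no. 2, 2007.

[3] N. Bansal, A. Blum, S. Chawla, and A. Meyerson, "Approximation algorithms for deadline-TSP and vehicle routing with time-windows," in *Proc. STOC*, 2004.

[4] C. Chekuri, N. Korula, and M. Pál, "Improved algorithms for orienteering and related problems," *ACM Trans. Algorithms*, vol. 8, no. 3, 2012.

[5] A. Paul, D. Freund, A. Ferber, D. Shmoys, and D. Williamson, "Prize-collecting TSP with a budget constraint," in *Proc. ESA*, 2017.

[6] "Breaking the factor 2 for orienteering via an LMP approximation for prize-collecting TSP," manuscript, 2026, as cited in arXiv:2612.37730.

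[7] D. S. Hochbaum and A. Pathria, "Analysis of the greedy approach in problems of maximum k-coverage," *Naval Res. Logist.*, vol. 45, no. 6, 1998.

[8] H. Jiang and S. Samaranayake, "Approximation algorithm for generalized budgeted assignment problems and applications in transportation systems," arXiv:2208.11832, 2022.

[9] M. van der Merwe, J. P. Minas, M. Ozlen, and J. W. Hearne, "The cooperative orienteering problem with time windows," *Optimization Online*, 2014.

[10] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[11] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat, "Tight approximation for proportional approval voting," in *Proc. IJCAI*, 2020.

[12] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," in *Proc. STACS*, 2021, arXiv:2010.00970.

[13] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour, "Combination can be hard: Approximability of the unique coverage problem," *SIAM J. Comput.*, vol. 38, no. 4, 2008.

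[14] Z. Friggstad and C. Swamy, "Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing," in *Proc. STOC*, 2014, arXiv:1311.6024.

[15] J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha, "On the approximability of some network design problems," *ACM Trans. Algorithms*, vol. 4, no. 2, 2008.

[16] R. Carr and S. Vempala, "Randomized metarounding," *Random Struct. Algorithms*, vol. 20, no. 3, 2002.

[17] M. Luby, "LT codes," in *Proc. FOCS*, 2002.

[18] Y. Chen, P. Embrechts, and R. Wang, "An unexpected stochastic dominance: Pareto distributions, dependence, and diversification," *Oper. Res.*, 2025.

[19] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.
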